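# The Smoothness Threshold for Cross-validated Spline Sieves under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## I. Introduction

This paper asks whether a smoothing spline remains consistent when its roughness is chosen by leaving out one observation at a time. Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)$, with $X\in[0,1]$. Geman [5] estimates the regression $\alpha_0(x)=\mathbb E[Y\mid X=x]$ by the solution of

$$\text{minimize }\ \sum_{i=1}^n(y_i-g(x_i))^2\quad\text{subject to}\quad J(g)\equiv\int_0^1 g^{(m)}(x)^2\,dx\le\lambda, \tag{I.1}$$

and measures error by $\|g\|^2=\mathbb E\,g(X)^2$. For $m=1$ he proves that a slowly growing deterministic $\lambda_n$ gives consistency, with no smoothness assumption on $\alpha_0$. In his section IV he proposes choosing $\lambda$ by cross-validation, for any $m$, and leaves consistency open.

We show that this extension fails for every $m\ge2$, and we find how much smoothness repairs it. Suppose the noise is additive and Gaussian and $X$ has a continuous density. The critical Hölder exponent is

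$$s_m=\frac{m(m-1)}{m+1},$$

which is $2/3$ for cubic splines. For each $s<s_m$ there is an example with $\alpha_0\in C^s$ in which the error of the cross-validated spline is almost surely unbounded. For $s>s_m$ the cross-validated spline is strongly consistent, whatever the continuous design density. Both statements also hold for the ordinary cross-validation of Wahba and Wold [15], which selects a penalty. The search for the smoothing parameter is unrestricted throughout.

The closest earlier results concern different losses or different estimators. The classical optimality theory for generalized cross-validation (Craven and Wahba [2], Li [7]) measures error at the design points. The bounds of Eggermont and LaRiccia [3] allow data-driven parameters in a prescribed range, but need a design density bounded away from zero. For general designs, Kohler and Krzyżak [6] truncate the spline, and Page and Grünewälder [9] clip the constrained estimator and select its radius on a separate sample. Mourtada and Rosasco [8] treat untruncated ridge estimators with a deterministic penalty. For likelihood cross-validation of kernel density estimators, inconsistency and consistency results are due to Schuster and Gregory [12] and to Chow, Geman and Wu [1], respectively. We know of no earlier smoothness threshold for cross-validated splines.

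Section II states the example and its converse, and section III lists what remains open. Proofs are in the Appendix.

## II. Cross-validated Spline Functions

### A. Two Criteria

Throughout, $m\ge2$, $X$ has a continuous density $f$ on $[0,1]$, and

$$Y=\alpha_0(X)+\sigma\varepsilon,$$

where $\sigma>0$ and $\varepsilon$ is standard normal and independent of $X$. The class $C^s$ consists of functions with $k=\lceil s\rceil-1$ derivatives, the last being Hölder continuous with exponent $s-k$.

Let $S_\tau y$ minimize $\sum(y_i-g(x_i))^2+\tau J(g)$. At the endpoints, $S_0y$ is the natural interpolating spline of degree $2m-1$, and $S_\infty y$ is the least squares polynomial of degree less than $m$. Put

$$R(\tau)=J(S_\tau y)^{1/2},\qquad \tau(\lambda)=\min\{\tau\in[0,\infty]:R(\tau)^2\le\lambda\}.$$

The solution of (I.1), with ties resolved by least roughness as in [5], is $S_{\tau(\lambda)}y$.

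A superscript $i$ means that the $i$th observation has been deleted. With $e_i(\tau)=y_i-(S^i_\tau y)(x_i)$, the two criteria are

$$V(\tau)=\sum_{i=1}^n e_i(\tau)^2,\qquad E(\lambda)=\sum_{i=1}^n e_i(\tau^i(\lambda))^2 .$$

The first is ordinary cross-validation and the second is Geman's. They are not reparametrizations of each other, because each deleted sample has its own multiplier $\tau^i(\lambda)$.

Let $A_n$ be the set of estimators that either criterion can select. It consists of all $S_\tau y$ with $\tau$ minimizing $V$ on $[0,\infty]$, and all $S_{\tau(\lambda)}y$ with $\lambda$ minimizing $E$ on $[0,\infty)$.

### B. An Example

**Theorem 1.** *Let $m\ge2$, $\sigma>0$ and $0<s<s_m$. There are $\alpha_0\in C^s$ and a continuous density $f$, positive on $(0,1]$, such that*

$$\limsup_{n\to\infty}\ \inf_{\alpha\in A_n}\|\alpha-\alpha_0\|=\infty\quad\text{a.s.}$$

*Moreover, for some $c,\nu>0$ and infinitely many $n$,*

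$$P\Big\{\inf_{\alpha\in A_n}\|\alpha-\alpha_0\|^2\ge n^\nu\Big\}\ge c .$$

*For the same distribution, a deterministic sequence $\tau_n$ gives $\|S_{\tau_n}y-\alpha_0\|\to0$ a.s.*

Here is an informal account of the exponent. Write $\tau=nb^{2m}$, so that $b$ is the usual bandwidth. Beyond the sum of squared noises, the criterion pays about $nb^{2s}$ for bias and $1/b$ for variance.

Two isolated design points at distance $h$ tilt the spline by about $h/(h^2+\tau)$, merely because their noises differ. If $h^2=\tau$, the spline reaches height $\tau^{-1/2}$ in the surrounding gap. The gap can have probability of order $1/n$ and still contain no other observation. It then contributes $1/(n\tau)$ to the squared error, and cross-validation does not see this. Call such a configuration a *trap*. It destroys consistency when $\tau$ is somewhat below $1/n$, where the variance cost $1/b$ is about $n^{1/m}$.

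To drive the criterion that far down we add a *decoy*, an isolated observation near two close pairs. The first pair makes its squared deleted residual nearly $1/\tau_1$ once $\tau<\tau_1$. The second, much closer pair cancels that residual at a value of $\tau$ below $1/n$. The criterion prefers this value if both $1/\tau_1$ and the bias cost at $\tau_1$ exceed $n^{1/m}$. Such a $\tau_1$ exists precisely when $s<s_m$.

### C. The Converse

No continuous design density can raise the exponent further.

**Theorem 2.** *Let $m\ge2$ and $\sigma>0$, let $f$ be any continuous density on $[0,1]$, and let $\alpha_0\in C^s$ with $s>s_m$. Then*

$$\sup_{\alpha\in A_n}\|\alpha-\alpha_0\|\to0\quad\text{a.s.}$$

*If $m-1\le s\le m$, then for every $\eta>0$,*

$$\sup_{\alpha\in A_n}\|\alpha-\alpha_0\|^2=O\big(n^{-2s/(2s+1)+\eta}\big)\quad\text{a.s.}$$

The main difficulty is to exclude small $\tau$. The matrix that maps responses to deleted residuals can have enormous norm, and the decoy shows that its largest terms can cancel. Its eigenvalues, however, are bounded by a constant depending only on $m$ (Lemma 8). This suffices for a lower bound on the criterion all the way down to interpolation.

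## III. Open Questions

We have not decided the case $s=s_m$. The proof of Theorem 2 uses Gaussian noise, and we make no claim for heavy-tailed errors. The density in Theorem 1 oscillates and vanishes at one endpoint, so more regular designs may have a lower threshold. Generalized cross-validation does not use individual deleted residuals, and its threshold may also differ.

## Appendix

### A. Two Criteria

**Notation:**

1. We rescale so that $\sigma=1$. We assume $(m-1)/2<s\le m$, which loses nothing because the classes $C^s$ are nested and $(m-1)/2<s_m<m-1$.
2. The sample is numbered so that $x_1<\dots<x_n$. The noise vector is $\varepsilon$, the coordinate vectors are $1_i$, and $|\cdot|_2$ is the Euclidean norm. A function used as a vector stands for its values at the $x_i$.
3. $\Omega$ is the symmetric matrix with $v^T\Omega v=J(S_0v)$. Its eigenvalues are $\kappa_1\le\dots\le\kappa_n$, with orthonormal eigenvectors $v_k$.
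4. $H=(I+\tau\Omega)^{-1}$, $W=I-H$ and $r=Wy$. Thus $S_\tau=S_0H$ and $\tau\,dW/d\tau=HW$. An index $i$ is *high* if $H_{ii}>1/2$.
5. $b=(\tau/n)^{1/(2m)}$, $\ell=\tau^{1/(2m-1)}$ and $\rho=2m\max\{0,1-s/(m-1)\}$. Note that $\rho<m$, and that $\rho<2m/(m+1)$ when $s>s_m$.
6. $\mathcal E(g;I)=\sum_{x_j\in I}g(x_j)^2+\tau\int_I(g^{(m)})^2$. We write $\mathcal E(g)$ when $I=[0,1]$, and $\mathcal E(g,\phi)$ for the associated inner product.
7. $c$ and $C$ are positive constants, and $n$ is large. $A\lesssim B$ means $A\le(\log n)^CB$. *Negligible* means smaller than every negative power of $n$.

We use the following standard identities for $0<\tau<\infty$. The last two are the leave-one-out identities of [2].

$$
\begin{gathered}
v^TWv=\min_g\{|v-g|_2^2+\tau J(g)\},\qquad \mathcal E(S_\tau v,\phi)=\sum_jv_j\phi(x_j),\\
S^i_\tau y=S_\tau(y-e_i1_i),\qquad e_i=r_i/W_{ii}.
\end{gathered}\tag{A.1}
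$$

**A regular event.** The constants below depend on $f$ only through an upper bound and a positive lower bound on some fixed interval $I_0$. With probability $1-O(n^{-2})$, the design has these properties:

- All spacings are at least $n^{-4}$.
- Every interval of length $L\ge n^{-1}\log^2n$ contains at most $CnL$ points, and at least $cnL$ if it lies in $I_0$.
- At most $Cn\log^{-14}n$ spacings are *irregular*, meaning outside $[n^{-1}\log^{-14}n,\ n^{-1}\log^{14}n]$.
- Each cell of a fixed partition of $[0,1]$ into $\lfloor n/\log^2n\rfloor$ intervals of equal probability contains a point.

These follow from union bounds, binomial tail bounds and, for the number of short spacings, the bounded differences inequality. Taylor's formula and the second property give

$$\|g\|_{C^{m-1}}^2\le C\{J(g)+|g|_2^2/n\}, \tag{A.2}$$

where $\|g\|_{C^k}=\max_{j\le k}\|g^{(j)}\|_\infty$.

The nonzero eigenvalues of $\Omega$ lie in $[1/n,n^C]$. Hence $H$ and $S_\tau$ are Lipschitz in $\tau/(1+\tau)$, and $(S_\tau v)'(x)$ is Hölder in $x$ for $|v|_2\le1$, all with constants $n^C$. Condition on the design and take a union bound over a grid of polynomial size. With probability $1-O(n^{-2})$, every linear form in $\varepsilon$ used below then satisfies

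$$|a^T\varepsilon|\le C\sqrt{\log n}\,|a|_2+n^{-2}, \tag{A.3}$$

uniformly in $\tau$, $x$ and the indices. In particular $\max|y_i|\lesssim1$ and $\varepsilon^TH\varepsilon\le C\log n\operatorname{tr}H$. Chi-square tail bounds also give

$$\sum_{k<j\le2k}(v_j^Ty)^2\ge k/4\qquad(\log^2n\le k\le n/2). \tag{A.4}$$

We work on the event where all these statements hold, both for the full sample and for each sample with one point deleted. Its complement has probability $O(n^{-2})$.

**Lemma 1.** (a) *We have $\kappa_k\ge ck^{2m}/n$ for $k>2m$, and $\kappa_k\le Ck^{2m}/n$ for $k\le n/\log^3n$. Consequently $\operatorname{tr}H\le C(1+1/b)$.*

(b) *An interval of length $\ell$ contains at most $K_0=K_0(m)$ high points.*

**Proof:** Let $q=\lfloor(k-1)/(2m)\rfloor$. Cut $[0,1]$ into at most $2q$ intervals, each of length at most $1/q$ and with at most $2n/q$ points. Require the first $m$ Taylor coefficients of a natural spline $g$ to vanish at each left endpoint. These are at most $k-1$ conditions, and they imply $|g|_2^2\le2nq^{-2m}J(g)$. This proves the lower bound and the trace bound, for every design.

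For the upper bound, take $k$ disjoint bumps of width $|I_0|/k$ in $I_0$. On their span, $J(g)\le Ck^{2m}|g|_2^2/n$.

For (b), suppose the interval contains $k\ge m$ high points. The quantity $H_{ii}=\sup_g g(x_i)^2/\mathcal E(g)$ can only increase if we discard all other points and integrate only over the interval. Rescaling the interval to unit length turns $\tau$ into $1$. The trace bound then gives $k/2\le C(1+k^{1/(2m)})$. □

Call $[\xi_1,\xi_m]$ a *barrier* if $\xi_1<\dots<\xi_m$ are design points, not necessarily adjacent, with successive differences at least $\ell$. The next lemma is a form of the familiar hole-filling argument.

**Lemma 2.** (a) *For every barrier $I$ there is a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on a prescribed side of $I$ and to $0$ on the other, such that $\mathcal E(\chi g;I)\le C\mathcal E(g;I)$ for all $g$.*

(b) *Suppose $\mathcal E(g,\phi)=0$ whenever $\phi$ vanishes near $[0,x]$. If $(x,x']$ contains $k$ disjoint barriers, then*

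$$\mathcal E(g;(x',1])\le\gamma^k\,\mathcal E(g;(x,1]).$$

*The same holds to the left. The constants $C$ and $\gamma<1$ depend only on $m$.*

**Proof:** Put $L=|I|\ge\ell$. Interpolation at the $\xi_j$ gives

$$\sup_Ig^2\le C(L/\ell)^{2m-2}\sum_jg(\xi_j)^2+CL^{2m-1}\int_I(g^{(m)})^2 .$$

For a fixed cutoff rescaled to $I$, Leibniz's rule gives

$$\int_I((\chi g)^{(m)})^2\le C\int_I(g^{(m)})^2+CL^{1-2m}\sup_Ig^2 .$$

Since $\tau L^{1-2m}(L/\ell)^{2m-2}\le1$, part (a) follows.

In (b), take $\chi=1$ to the left of a barrier $I$. Then $g$ is orthogonal to $(1-\chi)g$, so $\mathcal E(g)\le\mathcal E(\chi g)$. The energy to the right of $I$ is therefore at most $C\mathcal E(g;I)$. So crossing a barrier multiplies the remaining energy by at most $C/(C+1)$. □

**Lemma 3.** *For every design of at least $m$ distinct points, every $\tau$ and every smooth $g$,*

$$\|S_\tau g\|_{C^{m-1}}\le C(m)\|g\|_{C^{m-1}}.$$

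**Proof:** First, $S_\tau g$ is a convex combination of natural interpolants on subsets of the design. This is a known determinantal identity (see [4]), and we include a short proof.

For a set $Z$ of indices, consider the system $z_j=g(x_j)$ for $j\in Z$, and $\tau(\Omega z)_j=0$ for $j\notin Z$. Its determinant is the principal minor of $\tau\Omega$ on $Z^c$. If $|Z|\ge m$, this is positive, and $S_0z$ is the natural interpolant $I_Zg$ on $Z$. If $|Z|<m$, the system is singular but solvable, so its Cramer numerators vanish. Now expand the numerator and denominator in Cramer's rule for $(I+\tau\Omega)z=g$ by multilinearity in the rows. This gives $S_\tau g=\sum_Zp_ZI_Zg$, with $p_Z\ge0$ and $\sum p_Z=1$.

It remains to bound $I_Zg$. Bounds of this kind for spline interpolation are due to Volkov [14]. We use the following refinement of Shadrin's theorem [13], proved in [10]. For any partition of a compact interval into cells $I_j$, the kernel of the orthogonal projection onto splines of degree $m-1$ satisfies

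$$|\mathcal K(x,t)|\le\frac{C\theta^{|i-j|}}{|\operatorname{conv}(I_i\cup I_j)|}\qquad(x\in I_i,\ t\in I_j),$$

where $C$ and $\theta<1$ depend only on $m$. Since $\mathcal K(x,\cdot)$ is continuous and piecewise polynomial, its supremum and total variation are at most $C/|I_i|$.

Apply this on $[-T,T]$, with interior knots indexed by $Z$, to the function $g^{(m)}1_{[0,1]}$. Integration by parts bounds its projection on each interior cell $I_i$ by $C\|g^{(m-1)}\|_\infty/|I_i|$. As $T\to\infty$, the two outer polynomial pieces tend to zero, because their $L_2$ norms stay bounded. The projection thus converges to the projection onto splines vanishing outside the hull of the knots, which is $(I_Zg)^{(m)}$.

Hence $(I_Zg)^{(m-1)}$ varies by at most $C\|g^{(m-1)}\|_\infty$ on each cell, and it is constant on each side of the hull. By Rolle's theorem it agrees with $g^{(m-1)}$ somewhere in the hull of any $m$ consecutive knots. This bounds it everywhere. Each lower derivative of $I_Zg-g$ has a zero in $[0,1]$, so those are bounded as well. □

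**Lemma 4.** *Put $\Lambda^2=1+\tau^{-1}+b^{-\rho}$, $Q_1=y^THWy$ and $Q_2=y^THW^2y$. Uniformly in $0<\tau\le\infty$,*

$$|W\alpha_0|_2^2\le\alpha_0^TW\alpha_0\le Cnb^{2s}, \tag{A.5}$$

$$\tfrac12|W\alpha_0|_2^2-C\log n\operatorname{tr}H\ \le\ |r|_2^2-|\varepsilon|_2^2\ \le\ 2|W\alpha_0|_2^2+C\log n, \tag{A.6}$$

$$\|(S_\tau y)'\|_\infty^2\lesssim\Lambda^2, \tag{A.7}$$

$$\|S_\tau y-\alpha_0\|^2\lesssim n^{-1}\{|W\alpha_0|_2^2+\operatorname{tr}H+\Lambda^2\}. \tag{A.8}$$

*If $\log^3n\le1/b\le Cn/\log^4n$ and $nb^{2s+1}\le C$, then*

$$c/b\le Q_2\le Q_1=\tau R(\tau)^2\lesssim1/b . \tag{A.9}$$

*The same estimates hold with one observation deleted.*

**Proof:** For $L\le1$, mollification gives a smooth $\beta_L$ with $\|\alpha_0-\beta_L\|_\infty\le CL^s$ and $\|\beta_L\|_{C^k}\le C(1+L^{s-k})$ for $k=m-1,m$. Taking $g=\beta_{\min(b,1)}$ in (A.1) gives (A.5).

For (A.6), expand $|W\alpha_0+W\varepsilon|_2^2$. Apply (A.3) to the cross term, and use $0\le|\varepsilon|_2^2-|W\varepsilon|_2^2\le2\varepsilon^TH\varepsilon$.

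Since $\mathcal E(S_\tau v)\le|v|_2^2$, (A.2) gives $\|(S_\tau v)'\|_\infty^2\le C(\tau^{-1}+n^{-1})|v|_2^2$. With (A.3) this bounds the noise part of (A.7), and also the signal part when $b\ge1$. When $b<1$, apply it to $\alpha_0-\beta_L$ and apply Lemma 3 to $\beta_L$:

$$\|(S_\tau\alpha_0)'\|_\infty\le C(1+L^{s-m+1}+L^sb^{-m}).$$

The choice $L^{m-1}=b^m$ proves (A.7).

For (A.8), compare $S_\tau y-\alpha_0$ on each equiprobable cell with its value at a design point in that cell. The squares of these values sum to at most $|H\varepsilon-W\alpha_0|_2^2$. The squared oscillations have sum $\lesssim\Lambda^2$, by (A.7) and because $s>1/2$.

Finally, $Q_1\le2\alpha_0^TW\alpha_0+2\varepsilon^TH\varepsilon$. For the lower bound in (A.9), use (A.4) with $k=\lceil1/b\rceil$. On that block, Lemma 1 gives $c\le\tau\kappa_j\le C$. □

For both criteria,

$$\text{each deleted residual is at least as large in modulus as the ordinary residual } r_i. \tag{A.10}$$

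For $V$ this follows from (A.1). For $E$, the full fit has the smaller sum of squares over all points, and the deleted fit has the smaller sum over $j\ne i$. Subtracting gives the claim.

**Lemma 5.** *Let $0<b\le1$. Let $x_{i'}$ be a nearest neighbor of $x_i$, and put $D_i=|(S^i_\tau y)(x_i)-(S^i_\tau y)(x_{i'})|$. Then*

$$\max\{V(\tau),E(R(\tau)^2)\}-|\varepsilon|_2^2\ \lesssim\ nb^{2s}+\frac1b+\sum_{i\ \mathrm{high},\ e_i(\tau)\ne0}D_i^2 .$$

**Proof:** Put $g=S_\tau y$ and $g^i=S^i_\tau y$. Let $\tilde g$ be the deleted sieve estimator at $\lambda=J(g)$. The deleted penalized criterion equals a constant plus $\mathcal E^i(\cdot-g^i)$, and it is no larger at $\tilde g$ than at $g$. So $\mathcal E^i(\tilde g-g^i)\le\mathcal E^i(g-g^i)$.

By (A.1), $g-g^i=e_iS_\tau1_i$ is a multiple of the $\mathcal E^i$-representer of evaluation at $x_i$. The Cauchy–Schwarz inequality now gives $|(\tilde g-g^i)(x_i)|\le H_{ii}|e_i|$. Both criteria are therefore at most $\sum(1+H_{ii})^2e_i^2$.

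If $i$ is not high, its term is at most $r_i^2(1+16H_{ii})$. By (A.3), $\sum r_i^2H_{ii}\lesssim\operatorname{tr}H+|W\alpha_0|_2^2$.

There are at most $C/b$ high indices. For these, use $g^i(x_{i'})=y_{i'}-r_{i'}-H_{i'i}e_i$. Since $H^2\preceq H$, we have $|H_{i'i}|\le1/2$, and so

$$|e_i|\le2(|y_i-y_{i'}|+|r_{i'}|+D_i).$$

Each index occurs as $i'$ at most twice. Sum, and apply (A.3), (A.5) and (A.6). □

### B. An Example

We first choose the sites of the decoy. Let $\mathcal V$ be the space of $\phi$ in the Sobolev space $H^m(\mathbb R)$ that vanish at all nonzero integers. By Poincaré's inequality it is a Hilbert space under $\int\phi^{(m)}\psi^{(m)}$. Let $\mathcal V_p=\{\phi\in\mathcal V:\phi'(p)=0\}$. Compactly supported functions are dense in both spaces. Let $\Gamma_0$ and $\Gamma_p$ represent $\phi\mapsto\phi(0)$ in $\mathcal V$ and $\mathcal V_p$. Let $\psi_j$ be a smooth bump equal to $1$ near $j$ and supported within $1/2$ of $j$.

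**Lemma 6.** *There are integers $p>0$ and $q\notin\{0,p\}$ such that*

$$a_p\equiv-\int\Gamma_p^{(m)}\,\big((u-p)\psi_p\big)^{(m)}\,du\ne0,\qquad a_q\equiv\Gamma_p'(q)\ne0 .$$

**Proof:** Let $\Gamma$ be $\Gamma_0$, or $\Gamma_p$ with $p>0$. Suppose $\Gamma'$ vanishes at every nonzero integer. Then $\Gamma$ is also the representer in the subspace defined by all these conditions. That subspace is invariant under reflection, so $\Gamma$ is even. Thus $\Gamma'(0)=0<\Gamma(0)$.

On $(-\infty,0]$, $\Gamma$ is a spline of degree $2m-1$ with simple knots, and it has a double zero at each negative integer. A spline of degree $d$ with $k$ simple interior knots, vanishing on no interval, has at most $d+k$ zeros counted with multiplicity [11, Chapter 4]. So $\Gamma$ vanishes on some $[j-1,j]$ with $j\le-1$. The next piece is a multiple of $(u-j)^{2m-1}$, and it must vanish if $j+1<0$. Continuing, $\Gamma$ is a multiple of $(1+u)^{2m-1}$ on $[-1,0]$. This contradicts $\Gamma'(0)=0<\Gamma(0)$.

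Since $\Gamma_0$ is even, we may therefore choose $p>0$ with $\Gamma_0'(p)\ne0$, and then $q$ with $a_q\ne0$. If $a_p$ were zero, $\Gamma_p$ would represent evaluation on all of $\mathcal V$. It would then equal $\Gamma_0$, which is impossible. □

**Proof of Theorem 1.** Put $\beta_*=(m+1)/(2m^2)$. Since $s<s_m$, we have $1-2s\beta_*>1/m$. Fix $0<\delta<1/10$ with $1-2s\beta_*\ge1/m+2\delta$, and put $\nu=\delta/100$. Define

$$\tau_1=n^{-1/m-\delta},\qquad\tau_2=n^{-1-3\nu},\qquad\tau_3=n^{-1-5\nu},$$

$$h_0=n^{-1+\nu},\qquad h_1=n^{-1/(2m)-\delta/4},\qquad h_2=n^{-1-4\nu}/h_1,\qquad h_3=n^{-1/2-\nu}.$$

Then $h_0\le h_2\le n^{-1/2}$, and $\tau_1/h_1^2$ and $h_2^2/\tau_3$ are negative powers of $n$. The bandwidth $b_1$ at $\tau_1$ satisfies $nb_1^{2s}\ge n^{1/m+\delta}$ and $1/b_1\le n^{1/m}$.

*Step 1. The regression.* Fix a smooth $\psi$ supported in $(1/2,1)$ and equal to $1$ on some interval. For each $j\ge1$ choose $\lfloor2^j/(4j^2)\rfloor$ cells of length $2^{-j}$ in $I_0=[1/2,1]$, all cells being disjoint. On a cell $[t,t+L]$ put $\alpha_0(x)=L^s\psi((x-t)/L)$, and elsewhere put $\alpha_0=0$. Then $\alpha_0\in C^s$.

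Take $L=2^{-j}$ within a factor two of $b_1/\log^2n$, and let $g=S_{\tau_1}\alpha_0$. Each cell $I$ of length $L$ has $m+1$ subintervals, with lengths and separations at least $cL$, such that $\alpha_0$ equals $L^s$ on one and $0$ on the others. From each subinterval choose the design point where $|\alpha_0-g|$ is least. The $m$th divided difference at these points gives

$$cL^{2s}\le(nL)^{-1}\sum_{x_i\in I}(\alpha_0-g)(x_i)^2+L^{2m-1}\int_I(g^{(m)})^2 .$$

Sum over these cells, of which there are at least $c/(L\log^2n)$. By (A.1) and (A.5), $J(g)\le Cb_1^{2s-2m}$. Since $2m-2s\ge2$, the integrals contribute at most $CL^{2s-1}\log^{-4}n$ and can be absorbed on the left. Hence, with or without one deleted point,

$$|W\alpha_0|_2^2\gtrsim n^{1/m+\delta}\quad\text{at }\tau=\tau_1 . \tag{A.11}$$

*Step 2. One stage of the design.* Start with a continuous piecewise linear density $f_0$, positive exactly on $(1/4,1]$. Suppose $f_{k-1}$ is continuous, piecewise linear with finitely many pieces, and positive exactly on $(2^{-k-1},1]$. Inside $(2^{-k-2},2^{-k-1})$, fix an interval $[a'-d,a'+d]$ and a point $a$ outside it.

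Put $\Delta=\log^{-3}n$, and call $a+j\Delta$ *site $j$*, for $|j|\le\lceil\log^2n\rceil$. A *pair of width $h$ at $t$* consists of triangular densities of mass $1/n$ on $[t,t+h/3]$ and on $[t+2h/3,t+h]$. We add the following triangular densities:

- at site $0$, one of width $h_0$ and mass $1/n$;
- at sites $p$ and $q$, pairs of widths $h_1$ and $h_2$, respectively;
- at every other site, one of width $h_0$ and mass $n^{-1}\log^2n$;
- at $a'$, a pair of width $h_3$;
- two *flanks* of mass $1/n$, on $[a'-d,a'-d/2]$ and $[a'+d/2,a'+d]$;
- a *filler* of mass $n^{-2}$ on $[2^{-k-2},2^{-k}]$.

Let $\pi_k$ be their total mass, and let $f_k$ be their sum plus $(1-\pi_k)f_{k-1}$. As $n\to\infty$, both $\pi_k$ and $\|f_k-f_{k-1}\|_\infty$ tend to zero. So the estimates of part A apply to a sample of size $n$ from $f_k$. Constants in Steps 3 to 5 may depend on the stage.

Consider the event that site $0$ and each half of each pair receive exactly one point, while the flanks and filler receive none. Its probability tends to $e^{-9}$. Call the index at site $0$ $z$, and call the indices at sites $p$ and $q$ $p_\pm$ and $q_\pm$, with the plus sign on the right.

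Two further properties hold with probability tending to one. Every other site receives between $2$ and $\log^3n$ points. Every point drawn from $f_{k-1}$ has a neighbor within $n^{-1/2}\log n$, since intervals of small radius $t$ centered in its support have mass at least $ct^2$.

Finally, require that the two responses at $a'$ differ by at least $1$, and that

$$\operatorname{sgn}(a_p)(y_{p_+}-y_{p_-})\ge1,\qquad\operatorname{sgn}(a_q)(y_{q_+}-y_{q_-})\le-1 . \tag{A.12}$$

These six responses are pure noise. So for large $n$, all these requirements and the regular event hold together with probability at least an absolute constant $c_1>0$. We work on their intersection.

*Step 3. The decoy.* Let $\tau_3\le\tau\le\tau_1$ and $i\in\{z,p_-,p_+\}$. If $i=z$, let $\mathcal L$ be evaluation at $x_z$. Otherwise let $\mathcal L$ be the derivative at a point between $x_{p_-}$ and $x_{p_+}$. Let $G$ be the $\mathcal E^i$-representer of $\mathcal L$, and put $w_j=G(x_j)$ and $\Gamma=\tau G$. Then

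$$\mathcal L(S^i_\tau y)=\sum_{j\ne i}w_jy_j,\qquad\int\Gamma^{(m)}\phi^{(m)}+\sum_{j\ne i}w_j\phi(x_j)=\mathcal L\phi . \tag{A.13}$$

By (A.2), $\mathcal E^i(G)\le C/\tau$, and hence $J(\Gamma)+\|\Gamma'\|_\infty^2\le C$. The sites provide $c\log^2n$ disjoint barriers on each side. By Lemma 2, the weights of all points outside the sites are negligible.

Testing (A.13) with a bump at one site shows that the sum of the weights there has modulus $\lesssim1$. If the points at that site span a length $h$, their weights differ by at most $Ch/\tau$. Therefore

$$|w_j|\lesssim1+h/\tau . \tag{A.14}$$

When $p_-$ or $p_+$ is deleted, every site has $h\le h_2$. In the notation of Lemma 5, this gives

$$D_{p_\pm}\lesssim h_1(1+h_2/\tau_3)\lesssim n^\nu . \tag{A.15}$$

Now take $i=z$. Rescale by $u=(x-a)/\Delta$, and put $\tilde\Gamma=\Delta^{1-2m}\Gamma$ and $\tilde\tau=\Delta^{1-2m}\tau$. The second equation of (A.13) keeps its form, and $\tilde\Gamma(u_j)=\tilde\tau w_j$. We claim that, along any sequence of admissible samples and values of $\tau$, $\tilde\Gamma\to\Gamma_p$ locally in $C^1$ and locally weakly in $H^m$.

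Taking $\phi=\tilde\Gamma$ gives

$$\int(\tilde\Gamma^{(m)})^2+\tilde\tau\sum w_j^2=\tilde\Gamma(u_z).$$

Interpolation at sites $1,\dots,m$ bounds the right side by $C$ times the square root of the left. Both sides are therefore bounded, and subsequential limits exist. Since $|\tilde\Gamma(u_j)|\le C\sqrt{\tilde\tau}=o(h_1/\Delta)$, every limit belongs to $\mathcal V_p$.

Given a compactly supported $\phi\in\mathcal V_p$, subtract $\psi_p$ times its linear interpolant at $u_{p_\pm}$. The result $\phi_n$ tends to $\phi$ in $H^m$ and vanishes at $u_{p_\pm}$. Also $|\sum w_j\phi_n(u_j)|^2\lesssim h_2^2/\tau_3$, so this sum tends to zero. Every limit thus satisfies the equation defining $\Gamma_p$, and the claim follows.

Test (A.13) with $(u-u_{p_-})\psi_p$, and use the convergence in $C^1$ at $q$. Uniformly in $\tau$,

$$w_{p_+}=\frac{a_p+o(1)}{u_{p_+}-u_{p_-}},\qquad w_{q_+}-w_{q_-}=(a_q+o(1))\,\frac{u_{q_+}-u_{q_-}}{\tilde\tau}.$$

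By (A.14) and the bound on the sum of weights at each site,

$$\big|e_z(\tau)+w_{p_+}(y_{p_+}-y_{p_-})+w_{q_+}(y_{q_+}-y_{q_-})\big|\lesssim h_0/\tau_3=n^{6\nu}.$$

By (A.12), the $p$ term is positive, and it has size $1/h_1$ up to logarithmic factors. For $\tau\ge\tau_2$ the $q$ term has modulus $\lesssim n^{-\nu}/h_1$. At $\tau_3$ it is negative, with modulus $\gtrsim n^\nu/h_1$. By continuity,

$$e_z(\tau)^2\gtrsim n^{1/m+\delta/2}\ \text{ on }[\tau_2,\tau_1],\qquad e_z(\tau_0)=0\ \text{ for some }\tau_0\in(\tau_3,\tau_2). \tag{A.16}$$

*Step 4. What the criteria select.* At $\tau_0$ we have $nb^{2s}\le1/b\le n^{1/m+2\nu}$ and $\Lambda^2\le Cn^{1+5\nu}$. Every index other than $z$ and $p_\pm$ has a neighbor within $n^{-1/2}\log n$. By (A.7) and (A.15), $D_i^2\lesssim n^{5\nu}$ for all $i\ne z$. Lemma 5 gives

$$\max\{\min V,\ \min E\}-|\varepsilon|_2^2\lesssim n^{1/m+7\nu}. \tag{A.17}$$

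Let $t$ be the multiplier used when $z$ is deleted. Thus $t=\tau$ for $V$, and $t=\tau^z(\lambda)$ for $E$. By (A.10) and the optimality of the deleted fit,

$$V(t)\ge|r(t)|_2^2+(1-W_{zz}^2)\,e_z(t)^2,\qquad E(\lambda)\ge|r^z(t)|_2^2+e_z(t)^2 .$$

Residual sums of squares increase with $t$. If $t\ge\tau_1$, then (A.6) and (A.11) show that the criterion exceeds $|\varepsilon|_2^2$ by an amount $\gtrsim n^{1/m+\delta}$.

If $\tau_2\le t\le\tau_1$, a bump at site $0$ in (A.1) gives $W_{zz}\lesssim t$. Also $\operatorname{tr}H\le Cn^{1/m+\nu}$. By (A.6) and (A.16), the excess is then $\gtrsim n^{1/m+\delta/2}$.

Comparison with (A.17) shows that every minimizer has $t<\tau_2$. For $E$, it follows from (A.9) that $\sqrt\lambda\ge R^z(\tau_2)>R(n^\nu\tau_2)$. So for either criterion the selected estimator is $S_\tau y$ with $\tau\le n^\nu\tau_2=h_3^2$.

*Step 5. The trap.* On $[a'-d,a'+d]$, the function $g=S_\tau y$ has just two knots, $\xi<\xi'$. Let $M$ be the largest modulus of a coefficient of its two outer polynomial pieces. Since $g^{(2m-2)}$ is continuous and piecewise linear, all derivatives of order at most $2m-2$ are bounded by $CM$ on the whole interval. This includes the orders $1$ and $m$.

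Test the normal equation $\sum r_j\phi(x_j)=\tau\int g^{(m)}\phi^{(m)}$ with a fixed cutoff times $(x-\xi)/(\xi'-\xi)$, and then with $\xi$ and $\xi'$ exchanged. Both residuals have modulus at most $C\tau M/h_3$. The two responses differ by at least $1$, so

$$1\le CM(h_3+\tau/h_3)\le2CMh_3 .$$

On the flanks $\alpha_0=0$. Therefore, for large $n$,

$$\int(g-\alpha_0)^2f_k\ge cM^2/n\ge cn^{2\nu}\ge2n^\nu .$$

*Step 6. Joining the stages.* Put $n_0=1$. At stage $k$, fix $n=n_k>n_{k-1}$ so large that Steps 2 to 5 apply, $\|f_k-f_{k-1}\|_\infty\le2^{-k}$, and $\pi_k\le2^{-k-1}/n_{k-1}$. The $f_k$ converge uniformly to a continuous density $f$, and

$$f\ge\big(1-1/(2n_k)\big)f_k .$$

In particular $f>0$ on $(0,1]$. Replacing $f_k$ by $f$ reduces squared errors, and probabilities of events for samples of size $n_k$, by at most a factor two. This proves the second assertion with $c=c_1/2$.

The event in the first assertion then has probability at least $c_1/2$. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law.

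For the last assertion take $b=n^{-1/(2s+1)}$. Since $2s+1>m>\rho$, the right side of (A.8) is at most a negative power of $n$. The Borel–Cantelli lemma completes the proof. □

### C. The Converse

**Proof of Theorem 2.** The proof rests on the following lower bound.

**Lemma 7.** *Let $1/(2s+1)<\beta<1$. With probability $1-O(n^{-2})$, both $V$ and $E$ are at least $|\varepsilon|_2^2+cn^\beta$ at every parameter value whose full-sample multiplier has $b\le n^{-\beta}$.*

Assume this for the moment. The squared distances to nearest neighbors sum to at most $2$, so (A.7) gives $\sum D_i^2\lesssim\Lambda^2$. Apply Lemma 5 at $b=n^{-\beta_0}$. Both minima exceed $|\varepsilon|_2^2$ by an amount $\lesssim n^\zeta$, where

$$\zeta=\max\{1-2s\beta_0,\ \ \beta_0,\ \ 2m\beta_0-1,\ \ \rho\beta_0\}.$$

At $\beta_0=(m+1)/(2m^2)$ the third entry equals $1/m$. The others are smaller, because $s>s_m$. Decreasing $\beta_0$ slightly makes $\zeta<1/m$.

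Choose $\beta$ with $\max\{\zeta,1/(2s+1)\}<\beta<1/m$. By Lemma 7, every selected estimator has $b>n^{-\beta}$, and so $\operatorname{tr}H\le Cn^\beta$. By (A.10) and (A.6), it also has $|W\alpha_0|_2^2\lesssim n^\beta$. Now (A.8) gives

$$\sup_{\alpha\in A_n}\|\alpha-\alpha_0\|^2\lesssim n^{\beta-1}+n^{2m\beta-2}+n^{\rho\beta-1}.$$

All three exponents are negative, and the exceptional probabilities are summable.

If $m-1\le s\le m$, then $\rho=0$, and the choice $\beta_0=1/(2s+1)$ gives $\zeta=\beta_0$. Taking $\beta$ close to $\beta_0$ yields the stated rate.

It remains to prove Lemma 7, for which we need two more lemmas. Write $D=\operatorname{diag}(W_{11},\dots,W_{nn})$.

**Lemma 8.** *For every design of distinct points and every $0<\tau<\infty$, we have $W\preceq KD$, with $K$ depending only on $m$.*

**Proof:** If $v$ vanishes at the high indices, then $v^TWv\le|v|_2^2\le2v^TDv$. Since $W$ is positive semidefinite, it now suffices to treat $v$ supported on the high indices.

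For a high $i$, let $g_i=S_\tau1_i$, so that $W_{ii}=|1_i-g_i|_2^2+\tau J(g_i)$. By Lemma 1(b), the next $mK_0$ high points on either side of $x_i$ include the points of a barrier. Cut $g_i$ off across these barriers using Lemma 2(a), making no cut on a side with fewer than $mK_0$ high points. The resulting functions satisfy

$$|1_i-\tilde g_i|_2^2+\tau J(\tilde g_i)\le CW_{ii},$$

and their supports overlap at most $2mK_0+2$ times. Insert $g=\sum v_i\tilde g_i$ in the first formula of (A.1), and apply the Cauchy–Schwarz inequality pointwise. □

**Lemma 9.** *Fix $\tau>0$ and suppose $\Phi\equiv\min\{1/b,\ n/\log^4n\}\ge n^\beta$. Let $\mathcal G$ be a set of indices determined by the design, with $|\mathcal G^c|\le c_0\Phi$ for a sufficiently small constant $c_0$. Conditionally on a regular design,*

$$P\Big\{\sum_{i\in\mathcal G}e_i(\tau)^2\le|\varepsilon|_2^2+c\Phi\Big\}\le e^{-c\Phi}.$$

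**Proof:** Let $M$ be $D^{-1}W$ with the rows outside $\mathcal G$ set to zero. The sum in question is $|My|_2^2$. The eigenvalues $\mu_j$ of $M$ are those of the principal submatrix of $D^{-1/2}WD^{-1/2}$ on $\mathcal G$, together with zeros. By Lemma 8 they lie in $[0,K]$, and their sum is $|\mathcal G|$.

Many of them are small. Put $\tau'=n\Phi^{-2m}\ge\tau$. By Lemma 1(b), the number of high indices at $\tau'$ is at most

$$K_0\big(1+\Phi(n/\Phi)^{-1/(2m-1)}\big)=o(\Phi).$$

Consider vectors $v$ in the span of $v_1,\dots,v_k$ that vanish at those indices and outside $\mathcal G$. Since $W/\tau=\Omega H$ decreases with $\tau$,

$$v^TWv\le\tau\kappa_k|v|_2^2,\qquad v^TDv\ge\frac{\tau}{2\tau'}|v|_2^2 .$$

By Lemma 1(a), the ratio is at most $1/2$ for $k=\lfloor c_2\Phi\rfloor$ and a small $c_2$. If $c_0\le c_2/64$, at least $c_2\Phi/2$ of the $\mu_j$ are therefore at most $1/2$.

Put $\theta=1/(2(K+1)^2)$. Completing the square in the Gaussian integral gives

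$$
\begin{aligned}
\mathbb E\exp\Big\{-\frac\theta2\big(|My|_2^2-|\varepsilon|_2^2\big)\Big\}
&\le\det\big((1-\theta)I+\theta M^TM\big)^{-1/2}\\
&\le\prod_j(1-\theta+\theta\mu_j^2)^{-1/2}.
\end{aligned}
$$

The second step is Weyl's inequality [16]: for any square matrix $M$ with eigenvalues $\mu_j$ and any $t>0$, $\det(I+tM^TM)\ge\prod(1+t|\mu_j|^2)$.

For $0\le\mu\le K$, the inequality $\log(1+x)\ge x-x^2$ on $|x|\le1/2$ gives

$$\log(1-\theta+\theta\mu^2)\ge2\theta(\mu-1)+\tfrac\theta2(\mu-1)^2 .$$

The sum over $j$ is at least $\theta(c_2/16-2c_0)\Phi\ge\theta c_2\Phi/32$. Markov's inequality finishes the proof. □

**Proof of Lemma 7.** The $e_i$ are Lipschitz in $\tau$ with constant $n^C$. A grid of polynomial size therefore makes Lemma 9 uniform in $\tau$, including $\tau=0$, on any range where $\mathcal G$ is fixed. Taking $\mathcal G$ to be all indices proves the assertion for $V$.

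For $E$, write $\tau=\tau(\lambda)$ and $\tau^i=\tau^i(\lambda)$. We cover the range of $\tau$ by $O(\log n)$ intervals. On each, we find a set $\mathcal G$ determined by the design such that

$$|\mathcal G^c|=o(\Phi),\qquad\sum_{i\in\mathcal G}|e_i(\tau^i)^2-e_i(\tau)^2|=o(\Phi). \tag{A.18}$$

With Lemma 9, this proves the assertion. We use two formulas, which follow from (A.1) and the spectral decomposition of $\Omega$:

$$|R^i(t)-R(t)|\le|e_i(t)|\sqrt{H_{ii}(t)/t},\qquad -R'(t)=\frac{Q_2(t)}{t^{3/2}\,Q_1(t)^{1/2}}. \tag{A.19}$$

*Case 1: $n^{-1}\log^4n\le b\le n^{-\beta}$.* Here $\Phi=1/b$, and $1+nb^{2s}\le Cn^{-\eta}\Phi$ for some $\eta>0$. Take a dyadic range $u\le\tau\le2u$, and let $t$ vary in $[u/2,4u]$. Put $l_i=H_{ii}(u/2)$. Then $H_{ii}(t)\le l_i$, $l_i\ge1/n$ and $\sum l_i\le C\Phi$. Define

$$\mathcal G=\Big\{i:\ l_i\le\tfrac12,\ \ \sup_t|(W(t)\alpha_0)_i|\le1\Big\}.$$

By Lemma 1(b), the first condition excludes $o(\Phi)$ indices. Integrating $tW'=HW$ and using (A.5) gives $\sum_i\sup_t(W(t)\alpha_0)_i^2\le Cnb^{2s}$. So the second condition also excludes $o(\Phi)$ indices.

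For $i\in\mathcal G$, (A.3) gives $|e_i(t)|\lesssim1$. Since $|H1_i|_2^2\le l_i$,

$$|te_i'(t)|=\frac{|(HWy)_i-e_i(HW)_{ii}|}{W_{ii}}\lesssim\sqrt{l_i}\,(1+|W\alpha_0|_2)\lesssim\sqrt{l_i\,n^{-\eta}\Phi}.$$

By (A.9) and (A.19), $-R'(t)\gtrsim\Phi^{1/2}u^{-3/2}$ and $|R^i(t)-R(t)|\lesssim(l_i/u)^{1/2}$. As $R(\tau)=\sqrt\lambda$, the decreasing function $R^i$ crosses $\sqrt\lambda$ at a point with $|\tau^i/\tau-1|\lesssim\sqrt{l_i/\Phi}$. Therefore

$$|e_i(\tau^i)^2-e_i(\tau)^2|\lesssim n^{-\eta/2}\,l_i .$$

Summing gives (A.18).

*Case 2: $0\le b\le n^{-1}\log^4n$.* Here $\Phi=n/\log^4n$ and $\tau\le\bar\tau\equiv n^{1-2m}\log^{8m}n$. Let $0<t\le2\bar\tau$, so that $\ell\le n^{-1}\log^6n$. Put $N=\lceil\log^9n\rceil$. By regularity, any $N$ consecutive design points include $\log^2n$ disjoint barriers.

Let $\mathcal G$ consist of the indices more than $3N$ places from both ends and from every irregular spacing. Then $|\mathcal G^c|=O(n/\log^5n)=o(\Phi)$.

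Put $U=W/t=\Omega H$. This matrix is positive semidefinite with norm at most $n^C$. Moreover $U'=-U^2$ and $e_i=(Uy)_i/U_{ii}$. It has three further properties.

(i) If $j$ is within $2N$ places of $\mathcal G$, then $U_{jj}\lesssim1/\bar\tau$. To see this, insert in (A.1) a bump that separates $x_j$ from its neighbors.

(ii) If $i\in\mathcal G$, then $U_{ii}\gtrsim1/\bar\tau$. Indeed, the $m$th divided difference at $x_i,\dots,x_{i+m}$ gives $1\lesssim|1_i-g|_2^2+\bar\tau J(g)$ for every $g$. Now use (A.1).

(iii) If $|j-k|>N$, then $U_{jk}$ is negligible. The energy of $g=S_t1_j$ away from $x_j$ is at most $W_{jj}\le tn^C$. By Lemma 2(b), the integral of $(g^{(m)})^2$ between the neighbors of $x_k$ is negligible. Let $\phi$ be a bump equal to $1$ at $x_k$ and supported within $n^{-4}/2$ of it. Then (A.1) gives $U_{jk}=-g(x_k)/t=\int g^{(m)}\phi^{(m)}$, which is negligible.

Together with $|U_{jk}|\le\sqrt{U_{jj}U_{kk}}$, these show that for $i\in\mathcal G$,

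$$|e_i(t)|\lesssim1,\qquad|e_i'(t)|=\frac{|e_i(U^2)_{ii}-(U^2y)_i|}{U_{ii}}\lesssim\frac1{\bar\tau}. \tag{A.20}$$

Next, $Q_1\le|y|_2^2\lesssim n$. Lemma 1 and (A.4), with $k=\lceil\Phi\rceil$, give $Q_2(t)\ge c\Phi(t/\bar\tau)^2$. Put $\omega=n^{-1/10}\bar\tau$. By (A.19), on $[\omega,2\bar\tau]$,

$$-R'(t)\gtrsim n^{1/2}\omega^{1/2}\bar\tau^{-2},\qquad|R^i(t)-R(t)|\lesssim\omega^{-1/2}.$$

Across any subinterval of length $\omega$, the function $R$ therefore falls by an amount $\gtrsim n^{3/10}\omega^{-1/2}$. This exceeds the bound on $|R^i-R|$.

Since $R(\tau)\le\sqrt\lambda$, we get $R^i(\tau+2\omega)<\sqrt\lambda$. If $\tau>2\omega$, then $R(\tau)=\sqrt\lambda$, and we also get $R^i(\tau-\omega)>\sqrt\lambda$. In all cases $|\tau^i-\tau|\le2\omega$. By (A.20), the sum in (A.18) is $\lesssim n^{9/10}$, which is $o(\Phi)$.

This proves Lemma 7, and with it Theorem 2. □
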